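# The optimal dependence on depth for repeatedly nested expectations with smooth nonexpansive links

Claude

*Autonomous unpublished manuscript*

## Abstract

An expectation with $D$ smooth nestings can be estimated to error $\varepsilon$ at cost $\mathcal O(\varepsilon^{-2})$, but the constant in the known general bounds is at least exponential in $D$. We study this constant for link functions that are bounded, are nonexpansive in the maximum norm, have bounded second derivatives, and take a fixed number $K$ of inner expectations as arguments. We construct an unbiased estimator with variance at most one and expected cost $\exp(\mathcal O(\sqrt D))$. For $K\ge2$, every algorithm needs $\varepsilon^{-2}\exp(\Omega(\sqrt D))$ simulator calls in the worst case. For $\alpha$-Hölder gradients, both bounds hold with $D^{1/(1+\alpha)}$ in place of $\sqrt D$.

We then treat infinite depth, assuming that the product of the first $d$ Lipschitz constants is $\mathcal O(\exp(-d^\theta))$. With bounded second derivatives, an unbiased estimator with finite variance and finite expected cost exists when $\theta>1/2$. When $\theta<1/2$ and $K\ge2$, the worst-case cost is superpolynomial in $1/\varepsilon$.

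## 1. Introduction

Monte Carlo integration reaches root-mean-square error (rMSE) $\varepsilon$ with $\mathcal O(\varepsilon^{-2})$ samples in any dimension. The problem is harder when the integrand is a nonlinear function of further expectations, which are themselves defined in the same way.

We use the following formulation of these repeatedly nested expectations (RNEs). Given a state $x$ of depth $d$, a simulator returns $y\sim\pi_d(\cdot\mid x)$. The draw determines $K$ states $y_1,\dots,y_K$ of depth $d+1$. For a function $u$ of the state, write $u(y)=(u(y_1),\dots,u(y_K))$. Given *links* $g_0,\dots,g_D$, define

$$
\gamma_d(x)=\mathbf E\big[g_d(y,\gamma_{d+1}(y))\mid x\big]\quad(0\le d<D),\qquad \gamma_D(x)=\mathbf E[g_D(y)\mid x].\tag{1}
$$

The target is $\gamma_0=\gamma_0(x_0)$ for a given state $x_0$. This covers three familiar settings.

- With $K=1$ and histories as states, (1) is the RNE of Rainforth et al. (2018) and Syed & Wang (2023).
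- With (history, coordinate) pairs as states, it is a vector-valued RNE.
- With state–action pairs as states, it is planning with $K$ actions from a generative model (Kearns et al., 2002). Entropy regularization makes the links smooth (Grill et al., 2019).

For scalar links with bounded second derivatives, Syed & Wang (2023) constructed an unbiased estimator, READ, with finite variance and finite expected cost under a moment condition. This settles the dependence on $\varepsilon$ for fixed $D$. However, with the parameters that their theorem allows, the $d$-th factor in their cost formula exceeds $2^{d-1}$, so one run costs $2^{\Omega(D^2)}$. They close by suggesting that poor scaling in $D$ may be unavoidable. They also ask for methods for large or infinite $D$, for instance when the influence of $\gamma_d$ on $\gamma_0$ decays exponentially.

We address both points for bounded, smooth, nonexpansive links and fixed $K$. When the second derivatives are bounded, the results are as follows.

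First, exponential growth can be avoided. An unbiased estimator of unit variance exists at expected cost $\exp(\mathcal O(\sqrt D))$ (Theorem 2.1). The simulator and the state space are arbitrary.

Second, this growth is optimal for $K\ge2$, even among biased and adaptive algorithms (Theorem 2.2). The minimax cost is therefore

$$
\varepsilon^{-2}\exp\big(\Theta(\sqrt D)\big),
$$

with no logarithmic gap in $\varepsilon$ or in the exponent.

Third, the Monte Carlo rate survives at infinite depth under much less than exponential decay of influence. For $K\ge2$, the threshold is a decay of order $\exp(-\Theta(\sqrt d))$ (Theorem 2.4).

The remainder of this section reviews earlier work and fixes the notation and assumptions. Section 2 gives the algorithm and the theorems, and Section 3 discusses their limits. The proofs are in the Appendix.

### 1.1 Related work

READ recursively applies randomized multilevel Monte Carlo (rMLMC), which is due to McLeish (2011), Rhee & Glynn (2015) and Blanchet & Glynn (2015). Şen et al. (2026) develop a truncated version for multistage optimization. Sun et al. (2026) give derandomized and quantum versions. These works concentrate on the rate in $\varepsilon$ at fixed depth.

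Polynomial dependence on depth is known for special links. Beck et al. (2020) obtain it for links such as $z+f(z)/D$ with $f$ Lipschitz. Chen & Goldberg (2018) obtain it for optimal stopping at each fixed accuracy. Our links may have curvature of order one at every depth, and need not be convex or monotone.

For planning at a fixed discount factor, Grill et al. (2019) obtain cost $\tilde{\mathcal O}(\varepsilon^{-4})$ under entropy regularization, and Dam (2026) develops a second-order refinement. Beck et al. (2023) and Meunier et al. (2025) obtain costs polynomial in $1/\varepsilon$ by multilevel fixed-point iterations.

Several of our tools are borrowed.

- Solving a linear recursion along one random path goes back to von Neumann and Ulam (Forsythe & Leibler, 1950). Grill et al. (2019) choose such a path from the gradient at a rough estimate.
- Refining a probability only until a comparison with a uniform variable is decided is the series method of Devroye (1986).
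- Our deformation resembles the retirement option of Whittle (1980).
- We also use the splines of Schoenberg (1946), medians of means (Nemirovski & Yudin, 1983), and a randomized truncation depth (Glynn & Rhee, 2014).

### 1.2 Notations

We write $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for vector norms, and $\|Z\|_{L^2}=(\mathbf E\|Z\|_1^2)^{1/2}$ for a random vector $Z$. The standard basis of $\mathbb R^{K+1}$ is $e_0,\dots,e_K$, and $\mathbf 1=(1,\dots,1)\in\mathbb R^K$. Gradients of links are taken in the argument $z\in\mathbb R^K$. All maps are assumed measurable. Unless stated otherwise, the constants $c,C>0$ depend only on $K$ and on the exponent $\alpha$ below.

The random vector $\xi\in\mathbb R^K$ has independent coordinates, each the sum of four independent uniform variables on $[-\frac12,\frac12]$. Its density $\phi$ is the tensor cubic B-spline. It is even, twice continuously differentiable, and supported on $[-2,2]^K$.

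### 1.3 Assumptions

Fix $\alpha\in(0,1]$ and $M\ge1$, and put $s=1+\alpha$. We assume that for all $d,y,z,z'$,

$$
|g_d(y,z)|\le1,\qquad \|\nabla g_d(y,z)\|_1\le1,\qquad \|\nabla g_d(y,z)-\nabla g_d(y,z')\|_1\le M\|z-z'\|_\infty^\alpha .\tag{2}
$$

The second condition says that the link is nonexpansive in the maximum norm. For $\alpha=1$, the third follows from a bound on the second derivatives, which is the LBS condition of Syed & Wang.

The *cost* of an algorithm is the number of simulator calls plus the number of point evaluations of $(g_d,\nabla g_d)$. Our lower bounds count simulator calls only. They hold even if the algorithm knows the links and may query any state.

## 2. Algorithm, estimator, and theoretical results

### 2.1 Preliminary analysis

A recursive estimator has exponential cost if every node makes, on average, a fixed number of calls greater than one. We will reduce that number to $1+\mathcal O(\kappa)$ for a small $\kappa$. Suppose $M\le D^\alpha$, and set

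$$
h=c_0(MD)^{-1/s},\qquad \kappa=Mh^\alpha,\qquad q=C_1\kappa .
$$

The constants $C_1$ and $c_0\le1/18$ are fixed in Appendix B so that $q\le1$. Note that

$$
\kappa\le c_0^\alpha,\qquad \kappa hD=c_0^s .\tag{3}
$$

We deform a trivial problem into (1) by raising a smooth ceiling on the links. Let $\psi(r)=\int_0^{\max(r,0)}\min(1,v)\,dv$. For $t\in[0,4]$, define

$$
f_d(y,z,t)=g_d(y,z)-\psi\big(g_d(y,z)+2-t\big).
$$

Then $f_d=-\frac32$ at $t=0$, and $f_d=g_d$ for $t\ge3$. The full gradient is

$$
P_d=(\partial_tf_d,\nabla f_d)=\big(\psi',(1-\psi')\nabla g_d\big)\in\mathbb R^{K+1}.
$$

Since $0\le\psi'\le1$ and $|\psi'(r)-\psi'(r')|\le|r-r'|^\alpha$, we have

$$
\|P_d\|_1\le1,\qquad \|P_d(y,z,t)-P_d(y,z',t)\|_1\le3M\|z-z'\|_\infty^\alpha .\tag{4}
$$

We also smooth the links, and remove the smoothing during the last unit of time:

$$
\sigma(t)=h\min(1,4-t)^{1/s},\qquad G_d(y,z,t)=\mathbf E_\xi\, f_d(y,z+\sigma(t)\xi,t).
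$$

Let $u_d(x,t)$ solve (1) with links $G_d(\cdot,\cdot,t)$, and put $Q_d=(\partial_tG_d,\nabla G_d)$. Then $u_d(x,0)=-\frac32$ and $u_d(x,4)=\gamma_d(x)$. Lemma B.1 shows that the time derivative satisfies $|\dot u_d|\le2$ and, for $d<D$,

$$
\dot u_d(x,t)=\mathbf E\big[Q_d(y,u_{d+1}(y,t),t)\cdot(1,\dot u_{d+1}(y,t))\mid x\big].\tag{5}
$$

Recursion (5) is linear in $\dot u$, and its coefficients have total mass at most about one. It can therefore be followed along a single random path. The coefficients depend on $u_{d+1}(y,t)$, which is an integral of $\dot u_{d+1}$ over *earlier* times.

The most recent stretch of time of length $h$ changes the coefficients by only $\mathcal O(\kappa)$, so it rarely has to be examined. Heuristically, the cost grows by a factor $1+\mathcal O(\kappa)$ per unit of depth and by a constant factor per stretch of time. The total is $\exp(\mathcal O(\kappa D+1/h))$, and our choice of $h$ balances the two terms.

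### 2.2 Recursive algorithm for general $D$

We define an estimator $\Delta_d(x,t)$ of $\dot u_d(x,t)$ for $t\in(0,4)\setminus\{3\}$. Almost surely, no other time is requested.

Fix $d<D$, a draw $y$ and a time $t$. Write $z=u_{d+1}(y,t)$, $P=P_d(y,\cdot,t)$ and $Q=Q_d(y,\cdot,t)$. A *vector call at time $b$* runs $\Delta_{d+1}(y_k,b)$ for $k=1,\dots,K$. All calls use fresh randomness. The algorithm has three subroutines.

**Pilot.** For $1\le i\le n=\lceil t/h\rceil$, let $J_i=[t-ih,\,t-(i-1)h]\cap[0,t]$. Average $i^4$ vector calls at independent uniform times in $J_i$, multiply by $|J_i|$, and clip each coordinate to $[-2h,2h]$. Call the result $\hat w_i$, and put

$$
\hat z_i=-\tfrac32\mathbf 1+\sum_{j>i}\hat w_j,\qquad \tilde P=P(\hat z_0).
$$

**Lazy draw.** Given $p\in\mathbb R^{K+1}$ with $\|p\|_1\le1$, lay consecutive intervals from $0$ whose lengths are the positive and negative parts $p_0^+,p_0^-,\dots,p_K^+,p_K^-$. Their right endpoints are the *breakpoints* of $p$. Let $\operatorname{sel}(p,U)=\pm e_k$ if $U$ lies in the interval of $p_k^\pm$, and let it be $0$ if $U$ lies in none. For $U$ uniform on $[0,1]$, its mean is $p$.

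To compute $\operatorname{sel}(\tilde P,U)$, draw $U$ first and go through $i=n,\dots,1$:

- If $U$ is farther than $6i\kappa$ from every breakpoint of $P(\hat z_i)$, stop and return $\operatorname{sel}(P(\hat z_i),U)$.
- Otherwise generate $\hat w_i$ and continue.

If the loop finishes, $\tilde P$ is known and we return $\operatorname{sel}(\tilde P,U)$.

**Unbiased gradient.** Let $\Phi(t)=\int_0^t db/\sigma(b)$. Draw a Poisson process $\{b_l\}$ on $[0,t]$ with intensity

$$
\nu(b)=\frac{\sigma(b)}{\sigma(t)^2}\,e^{(\Phi(t)-\Phi(b))/2}.
$$

Make a vector call $V_l$ at each time $b_l$, and set

$$
X=-\tfrac32\mathbf 1+\sum_l V_l/\nu(b_l).\tag{6}
$$

This is unbiased for $z$. Apply the rMLMC procedure of Lemma A.2 to independent copies of $X$ and to the spline $H$ in (9). The result $\hat Q$ is unbiased for $Q(z)$.

> **Algorithm 1: the derivative estimator $\Delta_d(x,t)$**
>
> 1. Draw $y\sim\pi_d(\cdot\mid x)$. If $d=D$, return $\psi'(g_D(y)+2-t)$.
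> 2. With probability $1-q$, compute $W=\operatorname{sel}(\tilde P,U)$ by the lazy draw. If $W=\pm e_k$ with $k\ge1$, return $\pm\Delta_{d+1}(y_k,t)$. Otherwise return $W_0$.
> 3. With the remaining probability $q$, compute $\tilde P$ in full, compute $\hat Q$, and set $W=\tilde P+(\hat Q-\tilde P)/q$. Let $\bar V$ be the average of eight vector calls at time $t$. Return $W\cdot(1,\bar V)$.

Step 3 has two purposes. It removes the bias of the pilot, and its averaging keeps the second moment from growing with depth.

Finally, draw $T$ from the density $p_T\propto\sigma$ on $(0,4)$ and output

$$
R=-\tfrac32+\Delta_0(x_0,T)/p_T(T).\tag{7}
$$

### 2.3 Theoretical guarantees

#### 2.3.1 The finite-depth case

**Theorem 2.1.** *Let $K\ge1$ and $1\le M\le D^\alpha$, and assume (2). The average of $C$ independent copies of (7) has the following properties:*

- *its expectation is $\gamma_0$;*
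- *its variance is at most $1$;*
- *its expected cost is at most $\exp\big(C(MD)^{1/(1+\alpha)}\big)$.*

**Theorem 2.2.** *Let $K\ge2$, $1\le M\le D^\alpha$ and $0<\varepsilon\le1/128$. Suppose an algorithm has rMSE at most $\varepsilon$ on every depth-$D$ instance satisfying (2). Then on some such instance, its expected number of simulator calls is at least*

$$
c\,\varepsilon^{-2}\exp\big(c(MD)^{1/(1+\alpha)}\big).
$$

For a class of instances, let $N(\varepsilon)$ be the infimum of the worst-case expected cost over all algorithms with rMSE at most $\varepsilon$ on that class.

**Corollary 2.3.** *In the setting of Theorem 2.2,*

$$
c\,e^{c(MD)^{1/s}}\le\varepsilon^2N(\varepsilon)\le 2\,e^{C(MD)^{1/s}}.
$$

*Proof.* The lower bound is Theorem 2.2. For the upper bound, average $\lceil\varepsilon^{-2}\rceil$ copies of the estimator in Theorem 2.1. ∎

Both smoothness and nonexpansiveness are needed for a subexponential bound. At $M=D^\alpha$, the lower bound is already exponential in $D$. Links with slope $L>1$ near zero can amplify a mean of order $L^{-D}$ to order one, and detecting its sign takes order $L^{2D}$ samples.

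#### 2.3.2 The infinite-depth case

Now let links satisfying (2) be given for all $d\ge0$. Put $L_d=\sup_{y,z}\|\nabla g_d(y,z)\|_1$. The product $I_d=L_0\cdots L_{d-1}$ bounds the influence of $\gamma_d$ on $\gamma_0$. For $A,\theta>0$ and $B\ge1$, consider the class of instances with

$$
I_d\le B\exp(-Ad^\theta)\quad\text{for all }d.\tag{8}
$$

Setting $\gamma_n=0$ defines the truncation at depth $n$. The truncations at depths $n\le n'$ differ at the root by at most $I_n$, and we define $\gamma_0$ as their limit.

**Theorem 2.4.** *There are constants $A_1,c,C>0$, depending only on $K,\alpha,M$, such that the following hold on the class defined by (2) and (8).*

1. *Suppose $\theta>1/s$, or $\theta=1/s$ and $A\ge A_1$. Then $\gamma_0$ has an unbiased estimator whose variance and expected cost are bounded uniformly over the class. In particular, $N(\varepsilon)=\mathcal O(\varepsilon^{-2})$.*
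2. *Suppose $K\ge2$ and $\theta\le1/s$, and put $\Lambda=A^{-1}\log(1/\varepsilon)$. For all sufficiently small $\varepsilon$,*
$$
\exp\big(c\Lambda^{1/(s\theta)}\big)\le N(\varepsilon)\le\varepsilon^{-2}\exp\big(C\Lambda^{1/(s\theta)}\big).
$$

By part 2, the cost is superpolynomial in $1/\varepsilon$ when $\theta<1/s$. At $\theta=1/s$, the Monte Carlo rate fails when $A<c/2$. For $K\ge2$, the decay required in part 1 is thus optimal up to the value of $A_1$.

Exponential decay is the case $\theta=1$ of part 1. It includes entropy-regularized planning with bounded rewards, finitely many actions and any fixed discount factor. To meet (2) in that problem, rescale the values and compose the link with the clipping function $\chi$ of Appendix C.

## 3. Further discussions

The constants in our bounds are not optimized, and those in the upper bounds grow exponentially with $K$. We have run no numerical experiments and claim no practical advantage over READ at small depth.

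The normalization $|g_d|\le1$ matters. For links bounded by $b$, rescaling replaces $M$ by $Mb^\alpha$. If the range of the values grows linearly in $D$, the worst-case cost for $K\ge2$ is exponential again.

Two cases lie outside our matching bounds. The lower bounds use two distinct successor states, so we do not claim that Theorem 2.1 is optimal for $K=1$. We also do not know how much is gained when the links have more than two bounded derivatives.

## A. Auxiliary results

For $\sigma>0$, draw $U'$ uniformly from $[0,1)^K$. For a scalar or vector-valued function $F$ on $\mathbb R^K$, define

$$
SF(z)=\sum_{v}\phi\Big(\frac{v-z}{\sigma}\Big)F(v),\qquad S_kF(z)=\sum_v\frac{v_k-z_k}{\sigma}\,\phi\Big(\frac{v-z}{\sigma}\Big)F(v),
$$

where $v$ ranges over $\sigma(\mathbb Z^K+U')$. Evaluating these functions or their derivatives at a point takes at most $5^K$ values of $F$. Integrating over $U'$ gives

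$$
\mathbf E\,SF(z)=\mathbf E\,F(z+\sigma\xi),\qquad \mathbf E\,S_kF(z)=\mathbf E[\xi_kF(z+\sigma\xi)].
$$

Let $\operatorname{osc}F=\sup\{\|F(v)-F(v')\|_1:\|v-v'\|_\infty\le2\sigma\}$.

**Lemma A.1.** *The following hold at every point and for every value of $U'$.*

1. *If $\operatorname{osc}F\le\eta$, then $SF-F$ and $S_kF$ are bounded by $C\eta$. The partial derivatives of order $j=1,2$ of $SF$ and $S_kF$ are bounded by $C\eta\sigma^{-j}$.*
2. *If $F$ is scalar and $\operatorname{osc}\nabla F\le\eta$, then $|SF-F|\le C\eta\sigma$ and $\|\nabla SF-\nabla F\|_1\le C\eta$. The second partial derivatives of $SF$ are bounded by $C\eta/\sigma$.*

*Proof.* The Fourier transform of $\phi$ is $\prod_k(\sin(\omega_k/2)/(\omega_k/2))^4$. It vanishes together with its gradient on $2\pi\mathbb Z^K\setminus\{0\}$. Poisson summation gives $S1=1$ and $S_k1=0$, so $S$ reproduces affine functions.

Fix a point $z$. For part 1, subtract the constant $F(z)$ from $F$. For part 2, subtract the tangent affine function at $z$. On the lattice points within distance $2\sigma$ of $z$, the remainder is at most $\eta$ in the first case and $2\eta\sigma$ in the second. Only these points contribute, and each derivative of the kernel contributes a factor $C/\sigma$. ∎

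The next lemma is a form of rMLMC that needs only two moments of its input.

**Lemma A.2.** *Let $H:\mathbb R^K\to\mathbb R^m$, with $m\le K+1$, be twice continuously differentiable. Suppose its partial derivatives of order $j=1,2$ are bounded by $\eta\sigma^{-j}$. Let $X$ have mean $z$ and coordinate variances at most $64\sigma^2$. Then there is an estimator $\hat H$ with*

$$
\mathbf E\hat H=H(z),\qquad\|\hat H-H(z)\|_{L^2}\le C\eta .
$$

*It uses three evaluations of $(H,\nabla H)$ and a random number of independent copies of $X$. This number is drawn in advance and has mean at most $C$. The procedure does not depend on $\eta$.*

*Proof.* For $\ell\ge0$, let $Z_\ell$ be the coordinatewise median of five independent averages of $2^\ell$ copies of $X$. By Chebyshev's inequality, a coordinate of one average errs by more than $8r\sigma2^{-\ell/2}$ with probability at most $r^{-2}$. The median does so with probability at most $10r^{-6}$. Hence $\mathbf E\|Z_\ell-z\|_1^4\le C\sigma^44^{-\ell}$.

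Let $A_\ell(v)=H(Z_\ell)+\nabla H(Z_\ell)(v-Z_\ell)$. Taylor's theorem gives

$$
\|A_\ell(z)-H(z)\|_{L^2}\le C\eta2^{-\ell},\qquad\|\nabla H(Z_\ell)-\nabla H(z)\|_{L^2}\le C\eta\sigma^{-1}2^{-\ell/2}.
$$

Let $\bar X_\ell$ be a fresh average of $2^\ell$ copies. Set $Y_0=A_0(\bar X_0)$ and, for $\ell\ge1$,

$$
Y_\ell=(A_\ell-A_{\ell-1})(\bar X_\ell)=(A_\ell-A_{\ell-1})(z)+\big(\nabla H(Z_\ell)-\nabla H(Z_{\ell-1})\big)(\bar X_\ell-z).
$$

By independence, $\|Y_0-H(z)\|_{L^2}\le C\eta$ and $\|Y_\ell\|_{L^2}\le C\eta2^{-\ell}$. Moreover, $\sum_{\ell\le n}\mathbf EY_\ell=\mathbf EA_n(z)\to H(z)$.

Draw $\ell\ge1$ with probability $p_\ell\propto2^{-3\ell/2}$ and return $Y_0+Y_\ell/p_\ell$. The claims follow because $\sum4^{-\ell}/p_\ell$ and $\sum2^\ell p_\ell$ both converge. ∎

## B. Proof of Theorem 2.1

Differentiating $\sigma(t)^s=h^s\min(1,4-t)$ shows that $|\sigma'|M\sigma^\alpha\le\kappa h$. We also have $M\sigma^\alpha\le\kappa$.

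**Lemma B.1.** *Each $u_d(x,\cdot)$ is continuous on $[0,4]$ and differentiable on $(0,4)\setminus\{3\}$, with $|\dot u_d|\le2$. Equation (5) holds for $d<D$.*

*Proof.* Suppressing $d$, $y$ and $t$, the chain rule gives

$$
Q(z)=\mathbf E\,P(z+\sigma\xi)+\sigma'\,\mathbf E[\xi\cdot\nabla f(z+\sigma\xi)]\,e_0 .
$$

Since $\mathbf E\xi=0$, we may subtract $\nabla f(z)$ inside the last expectation. By (3) and (4),

$$
\|Q\|_1\le1+12|\sigma'|M\sigma^\alpha\le1+12c_0/D.
$$

At depth $D$ we have $\dot u_D(x,t)=\mathbf E[\psi'(g_D(y)+2-t)\mid x]\in[0,1]$. Backward induction and dominated convergence now give continuity, equation (5), and

$$
|\dot u_d|\le(1+12c_0/D)^{D-d}\le e^{2/3}<2.\qquad∎
$$

Define the weight $\omega(t)=e^{\Phi(t)}h^2/\sigma(t)^2\ge1$. We prove by backward induction that, for all $x$ and $t$,

$$
\mathbf E\Delta_d(x,t)=\dot u_d(x,t),\qquad \mathbf E\Delta_d(x,t)^2\le32,\qquad \mathbf E[\text{cost of }\Delta_d(x,t)]\le m_d\,\omega(t),
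$$

where $m_D=2$ and $m_d=C/h+(1+C\kappa)m_{d+1}$.

**Case 1: $d=D$.** The output lies in $[0,1]$, has mean $\dot u_D(x,t)$, and costs $2$.

**Case 2: $0\le d<D$.** Condition on $y$ and use the notation of Section 2.2.

*Accuracy of the pilot.* Let $w_i=\int_{J_i}\dot u_{d+1}(y,b)\,db$, so that $z=-\frac32\mathbf 1+\sum_iw_i$. By Lemma B.1, $\|w_i\|_\infty\le2h$, so clipping cannot increase the error of $\hat w_i$. The inductive hypothesis gives $\|\hat w_i-w_i\|_{L^2}\le Ch/i^2$, and summing gives $\|\hat z_0-z\|_{L^2}\le Ch$. By (4) and Jensen's inequality,

$$
\|\tilde P-P(z)\|_{L^2}\le C\kappa .
$$

*Exactness of the lazy draw.* Regard all the $\hat w_i$ as defined in advance and revealed only when needed. Clipping ensures that $\|\hat z_0-\hat z_i\|_\infty\le2ih$. Therefore

$$
\|\tilde P-P(\hat z_i)\|_1\le3M(2ih)^\alpha\le6i\kappa .
$$

Each breakpoint of $p$ is $1$-Lipschitz in $p$ for the norm $\|\cdot\|_1$. An early stop thus returns exactly $\operatorname{sel}(\tilde P,U)$.

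The vector $\hat w_i$ is revealed only if $U$ is within $6i\kappa$ of one of the $2K+2$ breakpoints of $P(\hat z_i)$. This event has probability at most $24(K+1)i\kappa$. It is independent of the randomness used in $\hat w_i$.

*Accuracy of the unbiased gradient.* Since $\Phi'=1/\sigma$,

$$
\int_0^t\sigma(b)^{-1}e^{-(\Phi(t)-\Phi(b))/2}\,db\le2 .
$$

Substituting the definitions of $\nu$ and $\omega$ gives

$$
\int_0^t\frac{db}{\nu(b)}\le2\sigma(t)^2,\qquad\int_0^t\nu(b)\omega(b)\,db\le2\omega(t).
$$

By the mean and variance formulas for marked Poisson sums, the vector $X$ in (6) has mean $z$ and coordinate variances at most $64\sigma(t)^2$. Its expected cost is at most $2Km_{d+1}\omega(t)$.

Take the operators of Appendix A at scale $\sigma=\sigma(t)$. Writing $P^{(k)}$ for the $k$-th coordinate of $P$, define

$$
H=SP+\sigma'(t)\Big(\sum_{k=1}^KS_kP^{(k)}\Big)e_0 .\tag{9}
$$

Then $\mathbf E_{U'}H(z)=Q(z)$. By (4), $(1+|\sigma'|)\operatorname{osc}P\le12\kappa$. Lemma A.1 shows that $\|H-P\|_1\le C\kappa$, and that the partial derivatives of $H$ of order $j=1,2$ are bounded by $C\kappa\sigma^{-j}$.

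Apply Lemma A.2 conditionally on $U'$. We obtain $\mathbf E\hat Q=Q(z)$ and $\|\hat Q-P(z)\|_{L^2}\le C\kappa$. Together with the bound on the pilot, this gives

$$
\|\hat Q-\tilde P\|_{L^2}\le C_1\kappa=q.\tag{10}
$$

This inequality defines $C_1$, which does not depend on $d$, $D$, $M$ or $c_0$. We now fix $c_0\le1/18$ with $C_1c_0^\alpha\le1$, so that $q\le1$ by (3).

*Unbiasedness.* Averaging over the two branches of Algorithm 1,

$$
\mathbf EW=(1-q)\,\mathbf E\tilde P+q\,\mathbf E\tilde P+\mathbf E[\hat Q-\tilde P]=Q(z).
$$

The final recursive calls use fresh randomness. The output therefore has conditional mean $Q(z)\cdot(1,\dot u_{d+1}(y,t))$. By (5), its mean is $\dot u_d(x,t)$.

*Second moment.* In Step 2, the output is $0$, $\pm1$, or a signed recursive call. Its second moment is at most $32$.

In Step 3, inequality (10) gives $\|W\|_{L^2}\le2$. Each coordinate of $(1,\bar V)$ has second moment at most $2^2+32/8=8$. By Minkowski's inequality conditionally on $W$, the output has second moment at most $8\,\mathbf E\|W\|_1^2\le32$.

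*Expected cost.* The function $\sigma$ is nonincreasing and at most $h$. Hence $\omega(b)\le e^{1-i}\omega(t)$ for $b\in J_i$. Over both branches, $\hat w_i$ is generated with probability at most $Ci\kappa$. The recursive calls made by the pilot thus have expected cost at most

$$
\sum_{i\ge1}Ci\kappa\cdot Ki^4e^{1-i}\,m_{d+1}\omega(t)\le C\kappa\,m_{d+1}\omega(t).
$$

The last call in Step 2 contributes at most $m_{d+1}\omega(t)$. The calls for $\hat Q$ and $\bar V$ contribute at most $Cq\,m_{d+1}\omega(t)$. The node itself uses one simulator call and at most $C/h$ link evaluations. These bounds give the stated recursion for $m_d$ and complete the induction.

**The final estimator.** By (3), $\kappa D\le1/h$. Also $D\le h^{-2}$, so

$$
m_0\le C(D+1)h^{-1}e^{C\kappa D}\le e^{C/h}.
$$

We have $\Phi(4)=(3+s/\alpha)/h$ and $3h\le\int_0^4\sigma\le4h$. It follows that

$$
\operatorname{Var}R\le32\int_0^4\frac{dt}{p_T(t)}\le128\,h\,\Phi(4)\le C,\qquad \mathbf ER=-\tfrac32+\int_0^4\dot u_0(x_0,t)\,dt=\gamma_0 .
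$$

The expected cost of $R$ is at most

$$
m_0\int_0^4p_T(t)\,\omega(t)\,dt\le m_0\,e^{\Phi(4)}\,h\,\Phi(4)\le e^{C/h}.
$$

Averaging $C$ copies brings the variance to at most one. Since $1/h=c_0^{-1}(MD)^{1/s}$, the theorem follows. ∎

## C. Proof of Theorem 2.2

We build a circuit of admissible links that approximates the parity of $2^k$ bits, with $k$ of order $(MD)^{1/s}$.

**A smooth maximum.** Let $\chi$ be the odd function whose derivative equals $1$ on $[0,\frac14]$, decreases linearly to $0$ on $[\frac14,\frac74]$, and vanishes afterwards. Then $|\chi|\le1$, and $\chi'$ is $\alpha$-Hölder with constant $(2/3)^\alpha$. Put

$$
\mu=\tfrac14\big(1-(2/3)^\alpha\big)M,\qquad\rho(r)=\int_0^{\max(r,0)}\min(1,\mu v^\alpha)\,dv,\qquad g(w,b)=\chi\big(w+\rho(b-w)\big).
$$

The inner function has gradient $(1-\rho',\rho')$, which has $\ell_1$-norm one and Hölder constant at most $4\mu$. Since $(2/3)^\alpha+4\mu\le M$, the link $g$ satisfies (2). So do its versions with sign changes, and so does the link $\chi(z_1)$.

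For $a,b\in[-\frac14,\frac14]$, iterate $w_0=a$ and $w_{i+1}=g(w_i,b)$. The iterates stay between $a$ and $\max(a,b)$, where $\chi$ is the identity. If $a\ge b$, they all equal $\max(a,b)$.

Otherwise, the gap $r_i=b-w_i$ satisfies $r_{i+1}=r_i-\rho(r_i)$. The function $r-\rho(r)$ is nondecreasing and is constant beyond $\mu^{-1/\alpha}$, so $r_1\le\mu^{-1/\alpha}$. For $i\ge1$ we then have $r_{i+1}=r_i(1-\mu r_i^\alpha/s)$, which implies $r_{i+1}^{-\alpha}\ge r_i^{-\alpha}+\alpha\mu/s$. In both cases,

$$
|w_n-\max(a,b)|\le\delta:=(\alpha\mu n/s)^{-1/\alpha}.
$$

Changing signs gives the same approximation of the minimum.

**Parity.** On $\{\pm\frac14\}^2$,

$$
\max\{\min(a,b),\min(-a,-b)\}=4ab.
$$

A binary tree of height $k$ of these operations maps $(b_1/4,\dots,b_m/4)$ to $\frac14\prod_ib_i$, where $m=2^k$ and $b_i=\pm1$.

Replace each maximum and minimum by its $n$-step approximation, with $n=\lceil s(16k)^\alpha/(\alpha\mu)\rceil$. Since the exact operations are nonexpansive, the resulting output $F(b)\in[-\frac14,\frac14]$ satisfies

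$$
\Big|F(b)-\tfrac14\prod_ib_i\Big|\le2k\delta\le\tfrac18 .\tag{11}
$$

Every path through this circuit meets at most $2kn\le2k+Ck^s/M$ gates. Take $k=\lfloor c(MD)^{1/s}\rfloor$. Since $(MD)^{1/s}\le D$, a small enough $c$ makes the number of gates on a path at most $D/2$, and hence at most $D-1$. If $k=0$, use $F(b)=b_1/4$. Insert links $\chi(z_1)$ so that the circuit is layered, with its output at depth $1$ and its inputs at depth $D$.

**The instances.** An instance is a table of signs with $J=\lceil\varepsilon^{-2}\rceil$ rows $b^1,\dots,b^J\in\{\pm1\}^m$.

- At the root, the simulator draws a uniform row index $j$, and the link is $\chi(z_1)$.
- The other states are pairs consisting of $j$ and a node of the circuit. Transitions at gates are deterministic.
- At input $i$ of row $j$, the simulator reveals $b^j_i$, and $g_D=b_i^j/4$.

Thus $\gamma_0=J^{-1}\sum_jF(b^j)$, and a simulator call reveals at most one entry of the table.

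**The information bound.** Let $\beta=64\varepsilon\le\frac12$. Under the priors $\mathbf P_\pm$, the rows are independent with probability mass function $2^{-m}(1\pm\beta\prod_ib_i)$. By (11),

$$
\mathbf E_+F-\mathbf E_-F\ge\beta/4=16\varepsilon .
$$

Under either prior, $\gamma_0$ has standard deviation at most $\varepsilon$. The output of the algorithm is therefore within $2\varepsilon$ of $\mathbf E_\pm F$ in $L^2$. Comparing it with the midpoint of the two means identifies the prior with error probability at most $1/16$. By Pinsker's inequality, the Kullback–Leibler divergence between the two laws of the transcript is at least $2(7/8)^2>1$.

Any $m-1$ entries of a row are uniform under both priors. In the chain rule for the divergence, a call therefore contributes zero unless it reveals the last unseen entry of a row. Such a call contributes $\beta\log\frac{1+\beta}{1-\beta}\le4\beta^2$. Each completed row takes at least $m$ calls, so

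$$
1\le4\beta^2\,\mathbf E_+[\text{number of calls}]/m .
$$

Some table thus requires at least $2^k/(128\varepsilon)^2$ calls in expectation. ∎

## D. Proof of Theorem 2.4

**Part 1.** If $\theta>1/s$, then (8) also holds with exponent $1/s$, coefficient $A_1$ and a larger $B$. We may therefore assume $\theta=1/s$. In this part, $C$ may also depend on $M$, $A$ and $B$.

*A telescoping sum.* Let $\sigma_n=\exp(-An^{1/s}/s)$. Then $I_n\le B\sigma_n^s$ and $1\le\sigma_n/\sigma_{n+1}\le e^{A/s}$. Put $g_d^n(y,z)=\mathbf E_\xi\,g_d(y,z+\sigma_n\xi)$. Let $v_d^n$ solve the recursion with these links for $d<n$, and set $v_d^n=0$ for $d\ge n$.

Since $\mathbf E\xi=0$, we have $|g_d^n-g_d|\le4M\sigma_n^s$. Hence $|v_0^n-\gamma_0|\le4Mn\sigma_n^s+I_n\to0$, and

$$
\gamma_0=\sum_{n\ge0}(v_0^{n+1}-v_0^n).
$$

Regard $\xi$ as part of the simulator's output. Then $v_d^n(x)$ is a finite-depth RNE satisfying (2), which we pad with zero links to depth $n+\lceil M^{1/\alpha}\rceil$. By Theorem 2.1, it has an unbiased estimator with variance at most one and expected cost at most $C\exp(C_2n^{1/s})$. Here $C_2$ depends only on $K,\alpha,M$. Averaging $\lceil\sigma_n^{-2}\rceil$ copies supplies the input $X$ of Lemma A.2, at scale $\sigma_n$, for any convex combination of $v^n_{d+1}(y)$ and $v^{n+1}_{d+1}(y)$.

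*One term of the sum.* Fix $n$ and put $\delta_d=v_d^{n+1}-v_d^n$. The value $\delta_n(x)$ is the mean of $\hat\delta_n=g_n(y,\sigma_{n+1}\xi)\in[-1,1]$. For $d<n$,

$$
\delta_d(x)=\mathbf E[r+p\cdot\delta_{d+1}(y)\mid x],
$$

where

$$
r=(g_d^{n+1}-g_d^n)\big(y,v_{d+1}^{n+1}(y)\big),\qquad p=\int_0^1\nabla g_d^n\big(y,v_{d+1}^n(y)+\lambda\delta_{d+1}(y)\big)\,d\lambda .
$$

To estimate $r$, let $H$ be the difference of the splines $Sg_d$ at scales $\sigma_{n+1}$ and $\sigma_n$. By part 2 of Lemma A.1, its partial derivatives of order $j=0,1,2$ are bounded by $C\sigma_n^{s-j}$. Lemma A.2 gives an unbiased $\hat r$ with $\|\hat r\|_{L^2}\le C\sigma_n^s$.

To estimate $p$, draw $\lambda$ uniformly and take $H=S\nabla g_d$ at scale $\sigma_n$. We have $\|H\|_1\le L_d$ and $\operatorname{osc}\nabla g_d\le2L_d$. Lemmas A.1 and A.2 give an unbiased estimator of $p$ with $L^2$-norm at most $CL_d$. Since $\|p\|_1\le L_d$, the average $\hat p$ of $Cn^2$ independent copies satisfies $\|\hat p\|_{L^2}\le(1+1/n)L_d$.

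Choose $k$ with probability $|\hat p_k|/\|\hat p\|_1$. Using one fresh recursive call, set

$$
\hat\delta_d(x)=\hat r+\|\hat p\|_1\operatorname{sign}(\hat p_k)\,\hat\delta_{d+1}(y_k),
$$

and omit the last term if $\hat p=0$. This estimator is unbiased, and

$$
\sup_x\|\hat\delta_d(x)\|_{L^2}\le C\sigma_n^s+(1+1/n)L_d\sup_x\|\hat\delta_{d+1}(x)\|_{L^2}.
$$

Iterate this inequality and use $I_n\le B\sigma_n^s$. The $L^2$-norm and the expected cost of $\hat\delta_0$ are then at most, respectively,

$$
a_n=C(n+1)\sigma_n^s\qquad\text{and}\qquad b_n=C(n+1)^3\sigma_n^{-2}\exp(C_2n^{1/s}).
$$

*Randomizing the depth.* Take $A_1=sC_2/\alpha$. For $A\ge A_1$,

$$
\sum_na_n\sqrt{b_n}\le C\sum_n(n+1)^{5/2}\exp\big(-\tfrac12C_2n^{1/s}\big)<\infty .
$$

Draw $n$ with probability proportional to $a_n/\sqrt{b_n}$, and return the corresponding $\hat\delta_0$ divided by that probability. The result is unbiased for $\gamma_0$. Its second moment and expected cost are both bounded by constant multiples of the last series.

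**Part 2.** For the upper bound, truncate at the first $n$ with $B\exp(-An^\theta)\le\varepsilon/2$. Then average $\lceil4\varepsilon^{-2}\rceil$ copies of the estimator in Theorem 2.1. The bound follows because $n\sim\Lambda^{1/\theta}$ as $\varepsilon\to0$.

For the lower bound, let $D$ be the largest integer with $\lambda:=\exp(-A(D+1)^\theta)\ge128\varepsilon$. Then $D\sim\Lambda^{1/\theta}$, and $M\le D^\alpha$ for small $\varepsilon$. Place a new root with link $\lambda\chi(z_1)$ above the depth-$D$ instances that Appendix C constructs for accuracy $1/128$. Continue below their inputs with zero links.

We have $I_d\le\lambda$ for $1\le d\le D+1$, and $I_d=0$ afterwards, so (8) holds. The new target is $\lambda$ times the old one. An estimate of it with rMSE $\varepsilon$ therefore gives an estimate of the old target with rMSE at most $1/128$. By Appendix C, this takes at least $c\exp(c(MD)^{1/s})$ calls in expectation. For small $\varepsilon$, that is at least $\exp(c'\Lambda^{1/(s\theta)})$ with $c'=c'(K,\alpha,M)>0$. ∎
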